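\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Perturbation Growth in Deep Random Networks: A Variational Formula and a Sharp Criticality Theorem at Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponential growth of all moments of an input perturbation in a Gaussian network of width $n$ and depth $L$ with positive bias variance, for general activations whose slope has bounded variation. If $J_L$ is the input--output Jacobian and $p>0$, then as $n\to\infty$, uniformly in $L$,
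\[
\log \E\|J_Lv\|^p=\max_{r}\big\{L\log\rho_p(r)-nB(r)\big\}+o(L+n).
\]
The maximum runs over all equilibria of the variance map, including the unstable ones. The gain $\rho_p$ is explicit, and $B$ is a one-dimensional large-deviation barrier. This sharpens the propagation criticality theorem of Mali, Hall, Williams and Richards, a local sufficient condition at infinite width, to a necessary and sufficient condition at large finite width. Mean-square perturbations contract at a width-independent rate exactly when their two inequalities hold, the fixed point is unique, and the tails of the activation are subcritical. When the two inequalities hold but an unstable equilibrium is present, we find the exact ratio $L/n$ at which contraction gives way to explosion. This never happens for ReLU, leaky-ReLU, $\tanh$ or sigmoid. It does happen for each of Swish, GELU, Mish and TeLU.
\end{abstract}

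\section{Introduction}\label{sec:intro}

At initialization, the activation $\phi$ and the weight and bias variances $\sigma_W^2,\sigma_b^2$ decide whether a deep network damps or amplifies a small change of its input. Mean-field theory \cite{poole,schoenholz} reduces this question to two Gaussian integrals. In the notation of the integral signature of Mali, Hall, Williams and Richards \cite{mali}, they are
\[
f(q)=\sigma_b^2+\sigma_W^2\,m_2(\sqrt q),\qquad \chi(q)=\sigma_W^2\,g_2(\sqrt q)^2,
\]
where $m_2(\sigma)=\E\phi(Z)^2$ and $g_2(\sigma)^2=\E\phi'(Z)^2$ for $Z\sim\mathcal N(0,\sigma^2)$. The propagation criticality theorem \cite[Theorem 5.5]{mali} derives local stability of the variance and mean-square contraction of perturbations, at a fixed point $q^\star>0$ of $f$, from
\begin{equation}\label{eq:local}
|f'(q^\star)|<1\qquad\text{and}\qquad\chi(q^\star)<1.
\end{equation}

\medskip\noindent\textbf{From mean field to finite width.}
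Condition \eqref{eq:local} concerns one infinitely wide layer that is already at equilibrium. At finite width the variance is a Markov chain, and a deep network gives it many chances to leave $q^\star$. For ReLU-type activations this does not matter, because homogeneity decouples the Jacobian from the variance, and precise results are available \cite{hanin18,haninnica,kogler}. For other fixed activations, the finite-width growth rates that we know of come from expansions in $1/n$ about one fixed point \cite{ryh,hanin24,caesar}.

\medskip\noindent\textbf{A variational formula.}
Our main result, Theorem~\ref{thm:main}, is the formula in the abstract. At a fixed point $r$ of $f$ the gain is
\[
\rho_p(r)=\frac{\max\{\chi(r),\,f'(r)^2\}^{p/2}}{\max\{1,\,f'(r)\}}.
\]
Informally, the variance reaches $r$ with probability $e^{-nB(r)}$. The numerator is the amplification per layer while it stays there, and the denominator accounts for the chance of staying one more layer. That chance does not vanish with the width, even if $r$ is unstable. An unstable fixed point thus has $\rho_2(r)\ge f'(r)>1$, and it overwhelms the contraction at $q^\star$ once the depth is a large enough multiple of the width.

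\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Moment growth:} Matching upper and lower bounds for every $p>0$, uniformly in the depth. Neither monotonicity of $\phi$ nor hyperbolicity of the fixed points is assumed (Theorem~\ref{thm:main}).
\item \textbf{Sharp criticality:} A necessary and sufficient form of \eqref{eq:local}, with contraction between any two inputs and no linearization (Corollary~\ref{cor:crit}).
\item \textbf{Critical depth:} The exact ratio $L/n$ up to which \eqref{eq:local} predicts contraction correctly (Corollary~\ref{cor:depth}).
\item \textbf{Classification:} Of the eight activations treated in \cite{mali}, exactly four have their stability decided by \eqref{eq:local} (Corollary~\ref{cor:eight}).
\item \textbf{Kernel curvature:} A dimension-free mixed-Hessian bound at every depth, with the optimal exponential rate (Corollary~\ref{cor:kernel}).
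\end{enumerate}

\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} reduces the network to a Markov chain. Section~\ref{sec:equilibria} introduces gains and barriers, and Section~\ref{sec:class} examines the equilibria of standard activations. Section~\ref{sec:stability} proves the main theorem and its corollaries. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and Gaussian Statistics}

\paragraph{Notation.}
For a vector $u$ of inputs or neurons, $\langle u\rangle$ is the average of its coordinates and $\|u\|^2=\langle u^2\rangle$. Products and functions of vectors are taken coordinatewise. The Euclidean norm on $\R^2$ is $|\cdot|$, and $\zeta$ is a standard normal scalar. Positive constants $c,C$ may change from line to line and never depend on $n$ or $L$.

\paragraph{Standing assumptions.}
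We take $\sigma_W,\sigma_b>0$. The activation is nonconstant and locally absolutely continuous, with $\mathrm{TV}(\phi')<\infty$. Thus $\phi'$ is bounded, is continuous outside a countable set, and has limits $\alpha_\pm$ at $\pm\infty$. Put
\[
\kappa:=\sigma_W^2\,(\alpha_+^2+\alpha_-^2)/2 .
\]
Only when $\kappa=1$ do we also assume that the signature coordinate
$C(\phi)=\sup_x|\int_0^x(\phi(y)-\alpha_{\operatorname{sgn}y}\,y)\,dy|$ is finite. The integrand is Lipschitz, so it is then bounded, and
\begin{equation}\label{eq:tail}
f(q)=q+O(\sqrt q)\quad\text{as }q\to\infty\qquad(\kappa=1).
\end{equation}
All eight activations of \cite[Section 4]{mali} meet these assumptions for every $\sigma_W$.

\begin{definition}[Network and perturbation moments]
For $x\in\R^d$ let $h^{(1)}=W^{(1)}x+b^{(1)}$ and $h^{(\ell+1)}=W^{(\ell+1)}\phi(h^{(\ell)})+b^{(\ell+1)}$, all in $\R^n$. The parameters are independent centered Gaussians. The weights have variance $\sigma_W^2/d$ in the first layer and $\sigma_W^2/n$ afterwards, and the biases have variance $\sigma_b^2$. Every preactivation has a density, so $J_\ell(x)=\partial h^{(\ell)}/\partial x$ exists almost surely. For $\|v\|=1$ and $p>0$ set
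\[
M_p(n,L):=\E\|J_L(x)v\|^p .
\]
The \emph{mean-field orbit} of $x$ is $q_1=\sigma_b^2+\sigma_W^2\|x\|^2$, $q_{\ell+1}=f(q_\ell)$.
\end{definition}

We work on the compact interval $\cQ=[\sigma_b^2,\infty]$. Define
\[
X_q:=\frac{\sigma_b^2+\sigma_W^2\phi(\sqrt q\,\zeta)^2}{q},\qquad
\nu(q)^2:=\operatorname{Var}X_q,\qquad
\xi(q):=\sigma_W^2\,\E[\zeta^2\phi'(\sqrt q\,\zeta)^2],
\]
and note that
\begin{equation}\label{eq:fprime}
\E X_q=f(q)/q,\qquad f'(q)=\sigma_W^2\,q^{-1/2}\,\E[\zeta\,\phi(\sqrt q\,\zeta)\,\phi'(\sqrt q\,\zeta)].
\end{equation}
The variables $\phi(\sqrt q\,\zeta)/\sqrt q$ and $\phi'(\sqrt q\,\zeta)$ are bounded by $C(1+|\zeta|)$ and $C$, respectively. By dominated convergence, $f(q)/q$, $f'$, $\chi$, $\xi$ and $\nu$ extend continuously to $\cQ$. The first four equal $\kappa$ at $\infty$.

\subsection{The Variance--Perturbation Chain}

Given the earlier layers, the pairs $(h^{(\ell)}_i,(J_\ell v)_i)$ are i.i.d.\ centered Gaussian vectors. We can therefore write
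\[
h^{(\ell)}=\sqrt{Q_\ell}\,G,\qquad J_\ell v=a_\ell G+t_\ell H,\qquad t_\ell\ge0,
\]
where $G,H$ are fresh independent standard Gaussian vectors in $\R^n$. The pair $z_\ell=(a_\ell,t_\ell)$ records the parts of the perturbation aligned with and transverse to the signal. Then $(Q_\ell,z_\ell)$ is a Markov chain with $Q_1=q_1$ and $|z_1|=\sigma_W$. From the state $(q,z)$, $z=(a,t)$, it draws $h=\sqrt q\,G$ and $\dot h=aG+tH$ and moves to
\begin{equation}\label{eq:chain}
Q'=\sigma_b^2+\sigma_W^2\langle\phi(h)^2\rangle,\qquad
a'=\frac{\sigma_W^2\langle\phi(h)\phi'(h)\dot h\rangle}{\sqrt{Q'}},\qquad
|z'|^2=\sigma_W^2\langle\phi'(h)^2\dot h^2\rangle .
\end{equation}
The step is homogeneous in $z$. Moreover $M_p(n,L)=\E\|G\|^p\,\E|z_L|^p$ and $\E\|G\|^p\to1$, so it is enough to estimate $\E|z_L|^p$.

\section{Equilibria, Gains, and Barriers}\label{sec:equilibria}

\subsection{Definitions}

\begin{definition}[Equilibria and gains]
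The set $\cE\subset\cQ$ of \emph{equilibria} consists of the fixed points of $f$, together with $\infty$ when $\kappa\ge1$. At a fixed point $r$ put $\mu(r)=f'(r)$ and $\Gamma(r)=\max\{1,f'(r)\}$. At infinity put $\mu=\sqrt\kappa$ and $\Gamma=1$. On $\cE$ define
\[
\omega:=\xi-\mu^2,\qquad \lambda:=\max\{\chi,\mu^2\},\qquad \boxed{\;\rho_p:=\lambda^{p/2}/\Gamma.\;}
\]
In particular $\rho_p(\infty)=\kappa^{p/2}$.
\end{definition}

The map $f$ is real analytic on $(0,\infty)$, exceeds $\sigma_b^2$, and satisfies $f(q)/q\to\kappa$. Its fixed points are therefore isolated, and they can accumulate at $\infty$ only if $\kappa=1$. Hence $\cE$ is nonempty, countable and compact, and the functions just defined are continuous on it. Both $\chi$ and $\nu$ are positive on $\cE$. We have $\omega(\infty)=0$. At a fixed point, Cauchy--Schwarz in \eqref{eq:fprime} gives $\mu^2\le(1-\sigma_b^2/r)\,\xi$, so $\omega(r)>0$.

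\begin{definition}[Cost and barrier]
For $q,q'\in[\sigma_b^2,\infty)$ let
\[
I(q,q'):=\sup_{y\in\R}\big\{y\,q'/q-\log\E e^{yX_q}\big\},\qquad
B(q):=\inf\Big\{\sum_{j<k}I(s_j,s_{j+1}):\ k\ge1,\ s_1=q_1,\ s_k=q\Big\},
\]
and $B(\infty):=\liminf_{q\to\infty}B(q)$. Thus $B(q_1)=0$ and $B(q')\le B(q)+I(q,q')$.
\end{definition}

\subsection{One-layer estimates}

Given $r\in\cE$ and $\varepsilon>0$, call a step from $z$ to $z'$ \emph{$\varepsilon$-regular} if
\[
|a'^2-\mu(r)^2a^2|+|t'^2-\omega(r)a^2-\chi(r)t^2|\le\varepsilon|z|^2 .
\]

\begin{lemma}[One layer]\label{lem:layer}
Take one step from $(q,z)$ with $|z|=1$, and let $Y=\sqrt n\,(Q'-f(q))/q$.
\begin{itemize}
\item[(a)] Each moment of $Q'/q$, $|z'|$ and $|Y|$ is bounded uniformly in $n,q,z$, and $\E e^{yY}\le e^{Cy^2}$ for $|y|\le c\sqrt n$. In particular $\PP(|Q'-f(q)|>\eta q)\le2e^{-c_\eta n}$ for every $\eta>0$.
\item[(b)] If $n\to\infty$ and $q\to r\in\cE$, then $Y$ converges in law to $\nu(r)\zeta$. For every $\varepsilon>0$ the step is $\varepsilon$-regular with probability tending to one, uniformly in $z$.
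\end{itemize}
\end{lemma}

\begin{proof}
The quantities $Q'/q$, $a'\sqrt{Q'/q}$ and $|z'|^2$ are averages of $n$ i.i.d.\ variables bounded in absolute value by $C(1+G_i^2+H_i^2)$. This uniform subexponential bound gives (a), and Lyapunov's central limit theorem gives the limit of $Y$. The three averages have variance $O(1/n)$ and means $f(q)/q$, $f'(q)a$ and $\xi(q)a^2+\chi(q)t^2$. Since $f'(q)\sqrt{q/f(q)}\to\mu(r)$, regularity follows.
\end{proof}

\begin{lemma}[Bounds on the cost]\label{lem:cost}
\leavevmode
\begin{itemize}
\item[(a)] $\E e^{\gamma nI(q,Q')}\le2/(1-\gamma)$ for $0<\gamma<1$.
\item[(b)] $I(q,f(s))\le\frac12\big(s/q-1-\log(s/q)\big)$. In particular $I(q,f(q))=0$.
\item[(c)] Let $r\in\cE$. If $q$ is close to $r$ and $\eta=(q'-f(q))/q$ is small, then $I(q,q')\le C\eta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Chernoff's bound on each side of the mean gives $\PP(I(q,Q')>y)\le2e^{-ny}$. Integrate this bound.

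(b) The right side is the relative entropy $D$ of $\mathcal N(0,s)$ with respect to $\mathcal N(0,q)$. Changing measure and applying Jensen's inequality gives $\log\E e^{yX_q}\ge yf(s)/q-D$.

(c) Let $\Lambda_q(y)=\log\E e^{y(X_q-\E X_q)}$, so that $I(q,q')=\sup_y\{y\eta-\Lambda_q(y)\}$. Near $y=0$ the third derivative of $\Lambda_q$ is bounded uniformly in $q$, and $\Lambda_q''(0)=\nu(q)^2$. Hence $\Lambda_q(y)\ge cy^2$ on some interval $[-y_0,y_0]$ for all $q$ near $r$. If $|\eta|\le cy_0$, the concave function $y\eta-\Lambda_q(y)$ vanishes at $0$ and is nonpositive at $\pm y_0$. Its supremum is thus attained in this interval and is at most $\eta^2/(4c)$.
\end{proof}

\subsection{A bounded potential}

We need an auxiliary function that decreases along $f$. As with the Lyapunov functions of \cite{mali}, we build it from a primitive and use the descent lemma.

\begin{lemma}[Potential]\label{lem:potential}
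Every fixed point satisfies $f'\ge-1/2$. There is a $C^1$ function $U:[\sigma_b^2,\infty)\to[-2,2]$ such that:
\begin{itemize}
\item[(a)] $U(f(q))<U(q)$ unless $f(q)=q$;
\item[(b)] $|U(q')-U(f(q))|\le C|q'-f(q)|/q$ for $q$ in any bounded set, and for all $q$ if $\kappa>0$;
\item[(c)] if $\kappa<1$ and $q$ is large, then $U(q')<U(q)$ for all $q'<q$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\sqrt q\,f(q)=\sigma_b^2\sqrt q+\sigma_W^2(2\pi)^{-1/2}\int\phi(y)^2e^{-y^2/(2q)}dy$ is increasing. So $T(y)=\log f(e^y)$ has $T'\ge-1/2$, which gives the first claim. Let $V(y)=\int_0^y(s-T(s))\,ds$. Then $V''\le3/2$, and Taylor's formula yields
\[
V(T(y))\le V(y)-\tfrac14(T(y)-y)^2 .
\]
Set $U(q)=\arctan V(\log q)$, so that (a) holds. On bounded sets, (b) holds because $U$ is bounded and $C^1$. If $\kappa>0$, then $V'(\log q)=-\log(f(q)/q)$ is bounded, so $U$ is Lipschitz in $\log q$, and (b) follows from $\min\{1,|\log y|\}\le2|y-1|$. If $\kappa<1$, then $V'$ eventually exceeds a positive constant, which gives (c).
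\end{proof}

\subsection{Well-posedness of the barrier}

\begin{proposition}[Barrier]\label{prop:barrier}
\leavevmode
\begin{itemize}
\item[(a)] The function $B:\cQ\to[0,\infty]$ is finite and continuous at each point of $\cE$.
\item[(b)] It vanishes at some point of $\cE$.
\item[(c)] Suppose $q_\ell\to q^\star<\infty$ and $|f'(q^\star)|<1$. Then $B$ has a positive lower bound outside any neighborhood of $\{q^\star,q_1,q_2,\dots\}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $r$ be a fixed point. Then $B(r)\le I(q_1,f(r))<\infty$. Also $|B(q)-B(r)|\le\max\{I(q,r),I(r,q)\}$, which tends to zero as $q\to r$ by Lemma~\ref{lem:cost}(c).

Now let $\kappa\ge1$. Every large $s$ is in the range of $f$, so $B(s)<\infty$. It suffices to show that
\begin{equation}\label{eq:Binf}
\limsup_{q\to\infty}B(q)\le B(s)+o(1)\qquad(s\to\infty).
\end{equation}
If $\kappa=1$, join $s$ to $q>s$ by steps that raise the square root by $1$, the last one by at most $1$. By \eqref{eq:tail} and Lemma~\ref{lem:cost}(c), the cost is at most $C\sum_{j\ge0}(\sqrt s+j)^{-2}\le C/\sqrt s$.

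If $\kappa>1$, the orbit $(s_j)$ of a large $s$ increases to $\infty$, with $s_{j+1}\le2\kappa s_j$ and $B(s_j)\le B(s)$. Fix a large $k$. For large $q$ choose $j$ with $s_j\le\kappa^{-k}q<s_{j+1}$, and join $s_j$ to $q$ by a geometric progression of $k$ steps. Its ratio is $\kappa+O(1/k)$, so its cost is at most $Ck(1/k+o(1))^2$ as $q\to\infty$. Letting $k\to\infty$ proves \eqref{eq:Binf}.

(b) We have $B(q_\ell)=0$ for all $\ell$. Since $U(q_\ell)$ is monotone, any finite limit point $r$ of the orbit has $U(f(r))=U(r)$ and so is a fixed point. If there is no such point, then $q_\ell\to\infty$, which forces $\kappa\ge1$. In either case apply (a).

(c) Shrink the neighborhood so that it is bounded. It contains a closed interval around $q^\star$ that $f$ maps into its interior. For small $\eta$, any path from $q_1$ with $|s_{j+1}-f(s_j)|\le\eta s_j$ stays close to the orbit until it enters this interval, and then remains in it. So a path that leaves the neighborhood has a step violating this inequality. By Lemma~\ref{lem:layer}(a) with $n=1$, that step costs at least $\sup_{0\le y\le c}(y\eta-Cy^2)>0$.
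\end{proof}

\section{Classification of Common Activations}\label{sec:class}

The eight activations split into two groups according to their equilibria. The consequences for finite networks are drawn in Corollary~\ref{cor:eight}.

\subsection{ReLU, Leaky-ReLU, Tanh, and Sigmoid}

\begin{theorem}[A single equilibrium]\label{thm:single}
For ReLU, leaky-ReLU, $\tanh$ and sigmoid, $\cE$ is a single point. It is a fixed point with $|f'|<1$ if $\kappa<1$, and it is $\infty$ otherwise.
\end{theorem}

\begin{proof}
In each case $m_2(\sqrt q)/q$ is nonincreasing. For the rectifiers it is constant. For $\tanh$, use that $\tanh(y)/y$ decreases in $|y|$. For the sigmoid, use $m_2=\frac14+\frac14\E\tanh^2(Z/2)$. So $f(q)/q$ has a negative derivative and decreases from a value above $1$ to $\kappa$. This gives uniqueness and $f'<1$. Lemma~\ref{lem:potential} gives $f'>-1$.
\end{proof}

\subsection{Swish, GELU, Mish, and TeLU}

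These activations have the form $\phi(y)=yS(y)$. The gate $S(y)$ is, respectively, the sigmoid, the normal distribution function, $\tanh\log(1+e^y)$ and $\tanh(e^y)$.

\begin{theorem}[An unstable equilibrium beside a stable one]\label{thm:gated}
Let $\sigma_W^2\in[2,4)$ for Swish or GELU, let $\sigma_W^2\in(2,25/9)$ for Mish, and let $\sigma_W^2$ be below and sufficiently close to $\coth^2 1$ for TeLU. Then for all sufficiently small $\sigma_b>0$, the map $f$ has a fixed point satisfying \eqref{eq:local} and another with $f'>1$.
\end{theorem}

\begin{proof}
Let $D(q)=q-\sigma_W^2m_2(\sqrt q)$. The fixed points solve $D(q)=\sigma_b^2$, and $f'=1-D'$. The values of $S(0)$ are $\frac12,\frac12,\frac35$ and $\tanh1$. As $q\downarrow0$, both $f'$ and $\chi$ tend to $\sigma_W^2S(0)^2<1$. Thus $D$ increases from $0$ on an interval where \eqref{eq:local} holds, which gives the first fixed point.

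Suppose that $D$ is negative somewhere. By analyticity, $D'<0$ just to the left of its first positive zero. There $D$ takes every small positive value, which gives the second fixed point. This applies when $\sigma_W^2>2$, since then $\kappa>1$. For TeLU put $k=S^2$ and $t_0=\tanh1=0.761\ldots$. Then
\[
m_2(\sqrt q)/q=k(0)+\tfrac32k''(0)\,q+O(q^2),\qquad k''(0)=2(1-t_0^2)(1+t_0-3t_0^2).
\]
Here $k''(0)>0$ because $t_0<(1+\sqrt{13})/6=0.767\ldots$. So $m_2(\sqrt q)/q>k(0)$ at some $q$, and $D(q)<0$ when $\sigma_W^2$ is close to $1/k(0)$.

It remains to treat Swish and GELU at $\sigma_W^2=2$. Their gates satisfy $S(y)+S(-y)=1$, so
\[
D(q)=\sqrt{\frac{2}{\pi q}}\int_\R y^2S(y)S(-y)\,e^{-y^2/(2q)}\,dy .
\]
The product $S(y)S(-y)$ decays at least exponentially. Hence $D(q)\sim cq^{-1/2}$ and $D'(q)\sim-\frac c2q^{-3/2}$ as $q\to\infty$. Again $D$ takes every small positive value at a point where $D'<0$.
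\end{proof}

\section{Lyapunov and Propagation Stability at Finite Width}\label{sec:stability}

Fix $p>0$. We bound $M_p$ from above with a Lyapunov function for the chain \eqref{eq:chain}. We bound it from below by steering the chain to an equilibrium and holding it there.

\subsection{Upper Bounds via a Lyapunov Function}

Fix $\theta\in[0,1)$, $\gamma\in(0,1)$ and a continuous function $R:\cQ\to(0,\infty)$ with
\begin{equation}\label{eq:R}
R>\lambda^{p/2}\,\Gamma^{-\theta}\quad\text{on }\cE .
\end{equation}
The set $\cF=\{r\in\cE:\lambda(r)^{p/2}\ge R(r)\}$ is closed and omits $\infty$, so it is finite. Its points have $\mu=\Gamma>1$, and it is empty if $\theta=0$. Since $\cE\setminus\cF$ is compact, we can fix $\epsilon_0\in(0,1)$ such that $\bar\lambda:=\max\{\chi,\mu^2+\epsilon_0\omega\}$ satisfies
\begin{equation}\label{eq:eps}
\bar\lambda^{p/2}<R\ \text{ on }\cE\setminus\cF,\qquad \bar\lambda^{p/2}\mu^{-\theta}<R\ \text{ on }\cF .
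\end{equation}
For $r\in\cF$, with $\mu=\mu(r)$ and $\nu=\nu(r)$, define
\[
\psi_r(u):=\E\big|u+\nu(\mu^2-1)^{-1/2}\zeta\big|^{-\theta}.
\]
As $\theta<1$, this function is positive and continuous, and $|u|^\theta\psi_r(u)\to1$ as $|u|\to\infty$. In particular it is comparable to $(1+|u|)^{-\theta}$. Adding the variances of two independent Gaussians gives the identity
\begin{equation}\label{eq:eigen}
\E\,\psi_r(\mu u+\nu\zeta)=\mu^{-\theta}\psi_r(u).
\end{equation}
Our Lyapunov function is
\[
\Psi(q,z):=e^{\beta U(q)}\,w(q)\,q^m\,(a^2+\epsilon_0t^2)^{p/2},\qquad
w(q):=1+n^{\theta/2}\sum_{r\in\cF}\psi_r\big(\sqrt n\,(q/r-1)\big).
\]
Note that $1\le w\le Cn^{\theta/2}$. The factor $e^{\beta U}$ acts away from the equilibria, $w$ records escape from the unstable ones, and $q^m$ acts at large variances.

\begin{proposition}[Drift inequality]\label{prop:drift}
Let $O\subset\cQ^2$ be an open set containing $(r,r)$ for every $r\in\cE$. Let $\Delta=0$ on $O$ and $\Delta=\gamma I$ elsewhere. There are $m\ge0$ and $\beta_0$ such that, whenever $\beta_0(1+\theta\log n)\le\beta\le n^{1/4}$,
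\[
\E\big[e^{n\Delta(q,Q')}\,\Psi(Q',z')\big]\le R(q)\,\Psi(q,z)\qquad\text{for every state }(q,z).
\]
\end{proposition}

\begin{proof}
If $\kappa\ge1$ take $m=0$. If $\kappa<1$, the value of $m$ is specified in Case 2. By homogeneity we may assume $|z|=1$. The ratio $e^{n\Delta}\Psi(Q',z')/\Psi(q,z)$ is the product $A$ of
\[
A_1=e^{n\Delta(q,Q')},\quad A_2=e^{\beta(U(Q')-U(q))},\quad A_3=\frac{w(Q')}{w(q)},\quad
A_4=\Big(\frac{Q'}q\Big)^m,\quad A_5=\Big(\frac{a'^2+\epsilon_0t'^2}{a^2+\epsilon_0t^2}\Big)^{p/2}.
\]
If no $\beta_0$ works, there is a sequence of violations along which $n\to\infty$, $\beta\le n^{1/4}$, $\beta/(1+\theta\log n)\to\infty$ and $q\to r\in\cQ$. We reach a contradiction by showing that $\limsup\E A<R(r)$ along a subsequence.

By Lemma~\ref{lem:cost}(a), $A_1$ is bounded in $L^s$ for some $s>1$. By Lemma~\ref{lem:layer}(a), $A_4$ and $A_5$ are bounded in every $L^k$, $k<\infty$. We always have $A_2A_3\le C\sqrt n\,e^{4n^{1/4}}$. H\"older's inequality therefore lets us discard any event of probability $O(e^{-cn})$. If $r<\infty$ or $\kappa>0$, Lemma~\ref{lem:potential}(b) gives
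\begin{equation}\label{eq:A2}
A_2\le e^{\beta(U(f(q))-U(q))}\,e^{C\beta|Y|/\sqrt n}.
\end{equation}
The first factor is at most $1$, and the second tends to $1$ in every $L^k$.

\medskip\noindent\emph{Case 1: $r$ is finite and not in $\cE$.}
The first factor in \eqref{eq:A2} is at most $e^{-c\beta}$, while $A_3\le Cn^{\theta/2}$. Hence $\E A\to0$.

\medskip\noindent\emph{Case 2: $r=\infty$ and $\kappa<1$.}
Discard the event $\{Q'>q\}$. By Lemma~\ref{lem:potential}(c) we then have $A_2\le1$. Fix a bounded neighborhood $N$ of $\cF$. If $Q'\notin N$, then $A_3\le C$. If $Q'\in N$, then $A_2A_3\le Cn^{\theta/2}e^{-c\beta}$, again by Lemma~\ref{lem:potential}(c). Since $A_4\to\kappa^m$ in every $L^k$, H\"older's inequality gives $\limsup\E A\le C_1\kappa^m$. The constant $C_1$ depends neither on $m$ nor on the sequence. We take $m\ge1$ with $C_1\kappa^m<R(\infty)$.

\medskip\noindent\emph{Case 3: $r\in\cE$.}
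Here $Q'\to r$ in probability. So $A_1=1$ with probability tending to one, and $A_4\to1$ in probability. Lemma~\ref{lem:layer}(b) gives $A_5\le\bar\lambda(r)^{p/2}+o_{\PP}(1)$. Fix a closed neighborhood of $r$ that contains no point of $\cF\setminus\{r\}$, and discard the event that $Q'$ leaves it.

If $r\notin\cF$, then on this neighborhood $w$ converges uniformly to the continuous function $1+\sum_{r'\in\cF}|q/r'-1|^{-\theta}$. Thus $A_3$ is bounded and tends to $1$ in probability. Uniform integrability and \eqref{eq:eps} give $\limsup\E A\le\bar\lambda(r)^{p/2}<R(r)$.

If $r\in\cF$, put $u=\sqrt n(q/r-1)$ and $u'=\sqrt n(Q'/r-1)$. Then
\[
u'=(\mu+o(1))\,u+(1+o(1))\,Y,
\]
with deterministic error terms. Since $q\to r$, we have $n^{\theta/2}\psi_r(u)\to\infty$, and so $A_3\le\psi_r(u')/\psi_r(u)+o(1)$. Since $\mu>1$, eventually $|u|\le|u'|+2|Y|$. Therefore $\psi_r(u')/\psi_r(u)\le C(1+|Y|)^\theta$, which is bounded in every $L^k$.

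Pass to a subsequence along which $u$ converges or $|u|\to\infty$. In the first case the mean of $\psi_r(u')/\psi_r(u)$ tends to $\mu^{-\theta}$, by Lemma~\ref{lem:layer}(b) and \eqref{eq:eigen}. In the second case $u'/u\to\mu$ in probability, and the mean has the same limit. Uniform integrability and \eqref{eq:eps} give $\limsup\E A\le\bar\lambda(r)^{p/2}\mu^{-\theta}<R(r)$.
\end{proof}

\begin{corollary}[Moment bounds]\label{cor:upper}
Under \eqref{eq:R} there are $C,m,n_0$, independent of $d,x,v$, such that for $n\ge n_0$ and all $L$,
\begin{equation}\label{eq:upper0}
M_p(n,L)\le Cn^{C\theta}\,q_1^m\,(\max R)^L .
\end{equation}
For each $\delta>0$, with $C$ and $n_0$ now depending also on $q_1$ and $\delta$,
\begin{equation}\label{eq:upper}
M_p(n,L)\le Cn^{C\theta}\,\sup_{q}\,R(q)^L\,e^{-\gamma n(B(q)-\delta)_+}.
\end{equation}
\end{corollary}

\begin{proof}
Take $\beta=\beta_0(1+\theta\log n)$ and iterate Proposition~\ref{prop:drift}. The bounds on $U$ and $w$, together with $Q_L\ge\sigma_b^2$, give
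\begin{equation}\label{eq:iterate}
\E\Big[|z_L|^p\prod_{\ell<L}\frac{e^{n\Delta(Q_\ell,Q_{\ell+1})}}{R(Q_\ell)}\Big]\le Cn^{C\theta}q_1^m .
\end{equation}
The choice $O=\cQ^2$ proves \eqref{eq:upper0}.

For \eqref{eq:upper}, cover the countable set $B(\cE)$ by an open set $N\subset\R$ of measure less than $\delta$. Let $\widetilde B(q)$ be the measure of $[0,B(q)]\setminus N$. By Proposition~\ref{prop:barrier}(a), $\widetilde B$ is constant on an open neighborhood $O_r$ of each $r\in\cE$. Take $O=\bigcup_rO_r\times O_r$.

Almost surely every step has finite cost, and a step raises $\widetilde B$ by at most its cost. A step in $O$ does not change $\widetilde B$. Hence, for every $j\le L$,
\[
\sum_{\ell<L}\Delta(Q_\ell,Q_{\ell+1})\ge\gamma\widetilde B(Q_j)\ge\gamma\,(B(Q_j)-\delta)_+ .
\]
Insert this into \eqref{eq:iterate}, with $j$ an index that maximizes $R(Q_j)$.
\end{proof}

\subsection{Lower Bounds via Steering and Holding}

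\begin{lemma}[Steering]\label{lem:steer}
Let $s<\infty$ with $B(s)<\infty$, let $N$ be a neighborhood of $s$, and let $\delta>0$. There is $k$ such that for large $n$, with probability at least $e^{-n(B(s)+\delta)}$, we have $Q_k\in N$ and $|z_{\ell+1}|\ge|z_\ell|/n$ for all $\ell<k$.
\end{lemma}

\begin{proof}
Choose a nearly optimal path in the definition of $B(s)$. By backward induction along it, the following claim suffices. If $I(s,s')<\infty$, $\delta>0$ and $N'$ is a neighborhood of $s'$, then for all large $n$, all $q$ in some fixed neighborhood of $s$, and all $z$,
\[
\PP\big(Q'\in N',\ |z'|\ge|z|/n\big)\ge e^{-n(I(s,s')+\delta)} .
\]
Fix $\eta>0$. By Cram\'er's theorem \cite[Theorem 2.2.3]{dz}, the average of $\sigma_b^2+\sigma_W^2\phi(\sqrt s\,G_i)^2$ over $2\le i\le n$ is within $\eta$ of $s'$ with probability at least $e^{-n(I(s,s')+\delta/2)}$ for large $n$. For a large constant $K$, we lose at most half of this probability by also requiring $\sum_{i\ge2}G_i^2\le Kn$. Replacing $s$ by $q$ then moves the average by at most $C(1+K)|q-s|$.

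We use the first neuron to keep the perturbation from vanishing. Require
\[
c\le|h_1|\le1/c,\qquad |\phi'(h_1)|\ge c,\qquad |H_1|\ge1,\qquad aG_1H_1\ge0 .
\]
For small $c$, this independent event has probability bounded below, uniformly for $q$ near $s$. On it $|\dot h_1|\ge c'|z|$, so $|z'|\ge c''|z|/\sqrt n$. The first neuron contributes $O(1/n)$ to $Q'$. Taking $\eta$ and $|q-s|$ small proves the claim.
\end{proof}

\begin{lemma}[Change of state]\label{lem:change}
Let $|\eta_1|\le1/2$, $\tilde q=(1+\eta_1)q$ and $\tilde z=(\sqrt{1+\eta_1}\,a+\eta_2t,\ t)$. Suppose an event for $(h,\dot h)$ has probability at least $c_0$ from the state $(\tilde q,\tilde z)$. Then it has probability at least $\exp\big(-(1+n\eta_1^2+n\eta_2^2)/c_0\big)$ from $(q,z)$.
\end{lemma}

\begin{proof}
Let $P$ and $\tilde P$ be the two laws. Given $h$, both give $\dot h$ the covariance $t^2\,\mathrm{Id}$, and the conditional means differ by $\eta_2th/\sqrt{\tilde q}$. Therefore
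\[
\mathrm{KL}(\tilde P\,\|\,P)\le\tfrac n2\big(\eta_1-\log(1+\eta_1)+\eta_2^2\big)\le n(\eta_1^2+\eta_2^2).
\]
Now use $\mathrm{KL}(\tilde P\|P)\ge\tilde P(E)\log(1/P(E))-\log2$, which holds for every event $E$.
\end{proof}

Define the \emph{window} of $r\in\cE$ by
\[
\mathcal W_r=\begin{cases}
\{q:|q/r-1|\le n^{-1/2}\}, & r<\infty,\\
[n^{3/2},\infty), & r=\infty,\ \kappa=1,\\
[s_0,\infty), & r=\infty,\ \kappa>1.
\end{cases}
\]

\begin{lemma}[Holding]\label{lem:hold}
Let $r\in\cE$ and $\delta,\varepsilon>0$, and let $s_0$ and $n$ be sufficiently large. From any state with $q\in\mathcal W_r$ and for every $j$, the next $j$ steps are all $\varepsilon$-regular with probability at least $c\,(e^{-\delta}/\Gamma(r))^j$.
\end{lemma}

\begin{proof}
Suppose $r=\infty$ and $\kappa>1$. By Lemma~\ref{lem:layer}, each step from $q\ge s_0$ is regular and has $Q'\ge q$ with probability at least $e^{-\delta}$. This proves the claim in that case.

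Otherwise let $r_n=r$ if $r$ is finite, and let $r_n$ be the starting variance if $r=\infty$. In both cases $\sqrt n\,(f(r_n)/r_n-1)\to0$, by \eqref{eq:tail} in the second. Use the coordinate $u=\sqrt n\,(q/r_n-1)$. For bounded $u$, continuity of $f'$ on $\cQ$ gives
\[
u'=f'(r)\,u+(1+o(1))\,Y+o(1).
\]
Fix $k$, and take any sequence of centers and starting states with $n\to\infty$ and $u\to\bar u\in[-1,1]$. Apply Lemma~\ref{lem:layer}(b) $k$ times. The first $k$ steps are regular with probability tending to one, and the coordinate after them converges in law to
\[
\mathcal N\Big(f'(r)^k\bar u,\ \nu(r)^2\sum_{i=0}^{k-1}f'(r)^{2i}\Big).
\]
By Lemma~\ref{lem:potential}, $\Gamma=\max\{1,|f'(r)|\}$. So the mean has size at most $\Gamma^k$, and the standard deviation lies between $\nu\Gamma^{k-1}$ and $\nu\sqrt k\,\Gamma^k$. This law gives $(-1,1)$ mass at least $ck^{-1/2}\Gamma^{-k}$, with $c$ independent of $k$ and $\bar u$.

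Choose $k$ with $ck^{-1/2}>e^{-\delta k}$. As the sequence was arbitrary, the following holds for large $n$, uniformly over centers and over states with $|u|\le1$: with probability at least $(e^{-\delta}/\Gamma)^k$, the next $k$ steps are regular and end in $\{|u|\le1\}$. Apply the Markov property to $\lceil j/k\rceil$ such blocks.
\end{proof}

\begin{lemma}[Growth along regular steps]\label{lem:growth}
Let $r\in\cE$ and $\delta>0$. For every sufficiently small $\eta>0$ there are $\varepsilon,c>0$ such that $j$ consecutive $\varepsilon$-regular steps, starting with $|a|\ge\eta t$, multiply $|z|^2$ by at least $c\,(e^{-\delta}\lambda(r))^j$. If $r=\infty$, no condition on the starting vector is needed.
\end{lemma}

\begin{proof}
If $r=\infty$, a regular step has $|z'|^2\ge(\kappa-\varepsilon)|z|^2$. Let $r$ be finite, so that $\omega>0$.

If $\chi\ge\mu^2$, put $N(z)=(\omega/\chi)a^2+t^2$, which is comparable to $|z|^2$. A regular step has $N(z')\ge(\chi-C\varepsilon)N(z)$.

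If $\mu^2>\chi$, take $\eta$ with $\chi+\eta^2\omega<\mu^2$. A regular step from the cone $\{|a|\ge\eta t\}$ has
\[
a'^2\ge\big(\mu^2-\varepsilon(1+\eta^{-2})\big)a^2,\qquad
\eta^2t'^2\le\big(\chi+\eta^2\omega+\varepsilon(1+\eta^2)\big)a^2 .
\]
For small $\varepsilon$ the cone is preserved, and each step multiplies $a^2$ by at least $e^{-\delta}\mu^2$.
\end{proof}

\subsection{The Variational Formula}

\begin{theorem}[Moment growth at every depth]\label{thm:main}
Under the standing assumptions, for every input $x$, every direction $v$ with $\|v\|=1$, and every $p>0$,
\[
\boxed{\;\lim_{n\to\infty}\ \sup_{L\ge1}\ \frac1{L+n}\,\Big|\log M_p(n,L)-\max_{r\in\cE}\big\{L\log\rho_p(r)-nB(r)\big\}\Big|=0.\;}
\]
In particular, both $\limsup_{L}M_p(n,L)^{1/L}$ and $\liminf_{L}M_p(n,L)^{1/L}$ tend to $\max_\cE\rho_p$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The maximum exists because $\rho_p$ and $B$ are continuous on the compact set $\cE$. Fix $\delta>0$.

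\medskip\noindent\textbf{(i) Upper bound.}
Choose $\theta,\gamma<1$ with $\Gamma^{1-\theta}<e^\delta$ and $(1-\gamma)B\le\delta$ on $\cE$. We construct a continuous positive $R$, equal to $e^\delta\rho_p$ on $\cE$, such that each $q\in\cQ$ admits $r\in\cE$ with
\begin{equation}\label{eq:dominate}
R(q)\le e^{2\delta}\rho_p(r),\qquad B(q)\ge B(r)-\delta .
\end{equation}
Start from any positive continuous extension of $e^\delta\rho_p$ to $\cQ$. By Proposition~\ref{prop:barrier}(a), it satisfies \eqref{eq:dominate} on an open neighborhood of $\cE$. Multiply it by a continuous function with values in $(0,1]$ that equals $1$ on $\cE$ and makes $R\le\min_\cE\rho_p$ outside that neighborhood. There \eqref{eq:dominate} holds with the equilibrium of Proposition~\ref{prop:barrier}(b).

This $R$ satisfies \eqref{eq:R}. So \eqref{eq:upper} gives, for all $L$,
\[
\log M_p(n,L)\le\max_{r\in\cE}\{L\log\rho_p(r)-nB(r)\}+3\delta(L+n)+O(\log n).
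\]

\medskip\noindent\textbf{(ii) Lower bound.}
Fix $r\in\cE$. We find a deterministic time $k_n=o(n)$ and an event, determined by the chain up to that time, of probability at least $e^{-n(B(r)+3\delta)-o(n)}$. On this event, $|z_\ell|\ge e^{-o(n)}$ for $\ell\le k_n$, the variance $Q_{k_n}$ lies in $\mathcal W_r$, and Lemma~\ref{lem:growth} applies to any regular steps that follow.

\emph{Finite $r$.} Let $c_0=\frac12\PP(|\nu(r)\zeta|\le1)$. Choose $\eta\le1/2$ small enough for Lemma~\ref{lem:growth} and with $2\eta^2\le c_0\delta$, and take $\varepsilon$ from that lemma. By Lemma~\ref{lem:steer}, steer to a state $(q,z)$ with $|r/q-1|\le\eta$.

Apply Lemma~\ref{lem:change} with $\tilde q=r$ and $\eta_2=\pm\eta$, the sign chosen so that $\eta_2a\ge0$. Then $\tilde z$ lies in the cone of Lemma~\ref{lem:growth}, and $|\tilde z|\ge|z|/2$. For large $n$, a step from $(r,\tilde z)$ is regular and ends in $\mathcal W_r$ with probability at least $c_0$. So from $(q,z)$, with probability at least $ce^{-\delta n}$, we have $Q'\in\mathcal W_r$ and the pair $(\tilde z,z')$ forms a regular step. We apply Lemma~\ref{lem:growth} starting from $\tilde z$.

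\emph{$r=\infty$ and $\kappa>1$.} Take $\varepsilon$ from Lemma~\ref{lem:growth} and $s_0$ from Lemma~\ref{lem:hold}. Choose $s>s_0$ with $B(s)\le B(\infty)+\delta$, and steer to its neighborhood $(s_0,\infty)$.

\emph{$r=\infty$ and $\kappa=1$.} Steer in the same way to $(s_0,\infty)$, where $s_0$ is large. From $q>s_0$ apply Lemma~\ref{lem:change} with $\eta_1=K(q^{-1/2}+n^{-1/2})$ and $\eta_2=0$. By \eqref{eq:tail}, a step from $(\tilde q,\tilde z)$ has
\[
Q'\ge q+(K-C)\sqrt q+(K-2|Y|)\,q/\sqrt n .
\]
Fix $K$ large, and then take $s_0$ and $n$ large. By Lemma~\ref{lem:layer}, this step has $\sqrt{Q'}\ge\sqrt q+1$ and $|z'|\ge|z|/2$ with probability at least $1/2$. From $(q,z)$ the same event has probability at least $e^{-C(1+n/q)}$, with $C$ independent of $s_0$. After $\lceil n^{3/4}\rceil$ such steps the variance is in $\mathcal W_\infty$. Their joint probability is at least $\exp(-Cn^{3/4}-Cn/\sqrt{s_0})$, which exceeds $e^{-\delta n-o(n)}$ for large $s_0$.

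\emph{Conclusion.} For $L\ge k_n$, the Markov property and Lemmas~\ref{lem:hold} and~\ref{lem:growth} give
\[
\E|z_L|^p\ge e^{-n(B(r)+3\delta)-o(n)}\,\big(e^{-\delta(1+p/2)}\rho_p(r)\big)^{L-k_n}.
\]
For $L<k_n$ the same bound holds without the last factor. Since $k_n=o(n)$, in both cases
\[
\log M_p(n,L)\ge L\log\rho_p(r)-nB(r)-(3+p)\,\delta\,(L+n)-o(n),
\]
uniformly in $L$. By compactness, finitely many $r$ approximate all the pairs $(\log\rho_p,B)$ on $\cE$ to within $\delta$. Take the maximum over these points and let $\delta\to0$.
\end{proof}

\subsection{The Criticality Region at Finite Width}

\begin{corollary}[Sharp propagation criticality]\label{cor:crit}
For any $x$ and $v$, the following are equivalent.
\begin{itemize}
\item[(a)] There is $\varrho<1$ such that $\limsup_LM_2(n,L)^{1/L}\le\varrho$ for all large $n$.
\item[(b)] We have $\kappa<1$, the map $f$ has exactly one fixed point $q^\star$, and \eqref{eq:local} holds there.
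\end{itemize}
In that case, for every $\varrho>\lambda(q^\star)=\max\{\chi(q^\star),f'(q^\star)^2\}$ there are $C,m,n_0$ such that
\[
\E\|h^{(L)}(x)-h^{(L)}(y)\|^2\le C\,(1+\|x\|+\|y\|)^{2m}\,\varrho^L\,\|x-y\|^2
\]
for all $n\ge n_0$, all $L$ and $d$, and all $x,y\in\R^d$. No $\varrho<\lambda(q^\star)$ has this property.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, (a) is equivalent to $\max_\cE\rho_2<1$, and (b) implies this inequality. Conversely, assume the inequality. Since $\rho_2(\infty)=\kappa$, we must have $\kappa<1$. A fixed point with $f'\ge1$ would have $\rho_2\ge f'\ge1$. So $f(q)-q$ has negative derivative at each of its zeros, and hence has only one zero. There $\rho_2=\lambda<1$, which is \eqref{eq:local}.

For the estimate, apply \eqref{eq:upper0} with $\theta=0$ and $R\equiv\varrho$ at each point of the segment from $x$ to $y$. The network is Lipschitz, so we may integrate the Jacobian along the segment and use Jensen's inequality. Optimality follows by letting $y\to x$ and applying Fatou's lemma and Theorem~\ref{thm:main}.
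\end{proof}

\begin{corollary}[Critical depth]\label{cor:depth}
Suppose the mean-field orbit converges to a fixed point $q^\star$ satisfying \eqref{eq:local}. Define, with $\inf\emptyset=\infty$,
\[
\boxed{\;\tau_c:=\inf\Big\{\frac{B(r)}{\log\rho_2(r)}:\ r\in\cE,\ \rho_2(r)>1\Big\}.\;}
\]
Then $\tau_c>0$. Let $L,n\to\infty$ with $L/n\to\tau\in[0,\infty]$. If $\tau<\tau_c$, then $M_2(n,L)$ decays exponentially in $L$. If $\tau>\tau_c$, it grows exponentially in $L$. Any fixed point $r$ with $f'(r)>1$ gives
\[
\tau_c\le\frac{r/q_1-1-\log(r/q_1)}{2\log f'(r)} .
\]
\end{corollary}

\begin{proof}
The closure of the orbit is disjoint from the compact set $\cE\setminus\{q^\star\}$. Choose a closed neighborhood $N$ of the former that avoids the latter. By Proposition~\ref{prop:barrier}(c), $B\ge b_0>0$ outside $N$. Hence $\tau_c>0$.

For $\tau>0$, Theorem~\ref{thm:main} shows that $L^{-1}\log M_2$ tends to $\max_{r\in\cE}\{\log\rho_2(r)-B(r)/\tau\}$. Every term is negative if $\tau<\tau_c$, and some term is positive if $\tau>\tau_c$.

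For $\tau=0$, pick $\varrho\in(\lambda(q^\star),1)$ and a continuous positive $R$ with $R=\varrho$ on $N$ and $R>\lambda$ on $\cE$. Apply \eqref{eq:upper} with $\theta=0$, $\gamma=1/2$ and $\delta=b_0/2$. This gives
\[
M_2(n,L)\le C\max\{\varrho^L,\ (\max R)^Le^{-nb_0/4}\},
\]
which equals $C\varrho^L$ for $L\le cn$. The last claim follows from Lemma~\ref{lem:cost}(b) and $\rho_2(r)\ge f'(r)$.
\end{proof}

\begin{corollary}[The eight standard activations]\label{cor:eight}
For ReLU, leaky-ReLU, $\tanh$ and sigmoid, statement (a) of Corollary~\ref{cor:crit} holds if and only if some fixed point satisfies \eqref{eq:local}. For Swish, GELU, Mish and TeLU with the parameters of Theorem~\ref{thm:gated}, some fixed point satisfies \eqref{eq:local}, and yet $M_2(n,L)$ grows exponentially in $L$ for each input and all large $n$.
\end{corollary}

\begin{proof}
The first claim combines Theorem~\ref{thm:single} with Corollary~\ref{cor:crit}. For the second, Theorem~\ref{thm:gated} gives $\max_\cE\rho_2>1$, and Theorem~\ref{thm:main} applies.
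\end{proof}

\subsection{Kernel Curvature at Every Depth}

Theorem 5.6 of \cite{mali} bounds the mixed Hessian of the kernel of one hidden layer. The following is its counterpart for the deep finite-width kernel $K_{n,L}(x,y)=\E[h^{(L)}_1(x)\,h^{(L)}_1(y)]$.

\begin{corollary}[Dimension-free Hessian bound with optimal rate]\label{cor:kernel}
For every $\varrho>\max_\cE\rho_2$ there are $C,m,n_0$, independent of $d$, such that for $n\ge n_0$, all $L$, and all $x,y,v,v'\in\R^d$,
\[
|v^\top\nabla_x\nabla_yK_{n,L}(x,y)\,v'|\le Cn^C(1+\|x\|)^m(1+\|y\|)^m\,\varrho^L\,\|v\|\,\|v'\| .
\]
This fails for every $\varrho<\max_\cE\rho_2$.
\end{corollary}

\begin{proof}
The Lipschitz constant of $h^{(L)}$ has finite moments, so at each input the difference quotients converge in $L^2$. Hence $v^\top\nabla_x\nabla_yK_{n,L}\,v'=\E\langle(J_L(x)v)(J_L(y)v')\rangle$. Apply Cauchy--Schwarz and \eqref{eq:upper0}, with $R\equiv\varrho$ and $\theta$ close to $1$. For $x=y$ and $v=v'$ of norm one, the expression equals $M_2(n,L)$, so optimality follows from Theorem~\ref{thm:main}.
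\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Mean-field signal propagation.}
The maps $f$ and $\chi$ come from \cite{poole,schoenholz}. They are studied for general activations in \cite{hayou}, and \cite{joudaki} proves global convergence of correlations at a fixed variance. The quantities $f'$ and $\chi$ are the parallel and perpendicular susceptibilities of \cite{ryh}, which also observes that the critical fixed points of Swish and GELU are not fully stable. The criterion that we sharpen is the one formulated in \cite{mali}.

\paragraph{Jacobians at finite width.}
Hanin \cite{hanin18} and Hanin and Nica \cite{haninnica} compute moments of gradients in ReLU networks, including at depth proportional to width. Kogler, Schwarz and Kittle \cite{kogler} prove limit theorems in depth for leaky-ReLU networks. For these activations, such results are finer than our $o(L+n)$ error. Other activations have been treated by expansions in $1/n$ \cite{ryh,hanin24}, or by shaping the activation towards the identity \cite{lnr}. The closest recent work is by Caesar \cite{caesar}. It uses the conditionally Gaussian chain that underlies \eqref{eq:chain}, computes the $1/n$ shift of the edge of chaos around a stable variance, and stresses that rare networks dominate the mean. The effect found here changes the exponent by an amount that does not vanish with the width, and it comes from equilibria that a local expansion does not see.

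\paragraph{Large deviations for networks.}
Large deviation principles for Gaussian networks of fixed depth are proved in \cite{vogel,macci} and the works cited there. Our one-step cost $I$ is the usual Cram\'er rate of that theory. Theorem~\ref{thm:main} requires unbounded depth, and also the probabilities of order one that govern each layer spent near an unstable point.

\paragraph{Small random perturbations.}
The barrier $B$ is a Freidlin--Wentzell quasipotential \cite{fw}. The form of $\log\rho_p$, a local growth rate minus an escape rate, is that of the topological pressure in Kifer's theorem on principal eigenvalues of small-noise diffusions \cite{kifer}. The role of an unstable point in finite-time Lyapunov exponents is known for the noisy pitchfork \cite{callaway}, and \cite{baxendale} treats moment Lyapunov exponents on noncompact spaces. We owe the general picture to these works, but our proof does not use their theorems. Our chain has an unbounded state space, a two-component tangent vector that may vanish, and possibly neutral equilibria, and we take the two limits jointly.

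\paragraph{Kernel regularity.}
For one hidden layer, Reverdi, Zhang, Gamboa and Gratton \cite{reverdi} express the exact Lipschitz constant of the feature map through the mixed Hessian of the kernel. Corollary~\ref{cor:kernel} concerns the dependence of this Hessian on depth.

\section{Discussion and Conclusion}\label{sec:conclusion}

At large width, the exponential rate in depth of every perturbation moment is determined by the signature coordinates $m_2$, $g_2$ and $\alpha_\pm$. These must be read at all equilibria of the variance map.

\paragraph{Design principles.}
To certify mean-square contraction at every depth, one should check that $\kappa<1$ and that $f$ has no second fixed point, in addition to \eqref{eq:local}. When $\tau_c$ is finite, contraction lasts up to depth about $\tau_cn$. This restriction applies to Swish and GELU at the common choice $\sigma_W^2=2$ with a small positive bias variance.

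\paragraph{Limitations.}
We assume Gaussian parameters, $\sigma_b>0$ and $\mathrm{TV}(\phi')<\infty$, with $C(\phi)<\infty$ when $\kappa=1$. The infinite-width statement of \cite{mali} also allows zero bias and polynomial growth. Our results concern moments: the explosion in Corollary~\ref{cor:depth} is obtained from exponentially rare networks, and we do not claim it for a typical one. The width thresholds come from compactness and are not explicit.

\paragraph{Future research directions.}
It remains to treat zero bias, where $q=0$ can be a further equilibrium. It would also be of interest to identify the almost sure exponent when several stable equilibria compete, and to find the corrections of lower order than $L+n$.

\begin{thebibliography}{99}
\bibitem{mali} A. Mali, L. Hall, J. Williams, and G. Richards, ``Integral signatures of activation functions: A 9-dimensional taxonomy and stability theory for deep learning,'' arXiv preprint, October 2025.
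\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, ``Exponential expressivity in deep neural networks through transient chaos,'' \emph{NeurIPS}, 2016.
\bibitem{schoenholz} S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein, ``Deep information propagation,'' \emph{ICLR}, 2017.
\bibitem{hanin18} B. Hanin, ``Which neural net architectures give rise to exploding and vanishing gradients?'' \emph{NeurIPS}, 2018.
\bibitem{haninnica} B. Hanin and M. Nica, ``Products of many large random matrices and gradients in deep neural networks,'' \emph{Comm. Math. Phys.}, vol. 376, 2020.
\bibitem{kogler} C. Kogler, T. Schwarz, and S. Kittle, ``Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks,'' arXiv:2602.10949.
\bibitem{ryh} D. Roberts, S. Yaida, and B. Hanin, \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.
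\bibitem{hanin24} B. Hanin, ``Random fully connected neural networks as perturbatively solvable hierarchies,'' arXiv:2204.01058.
\bibitem{caesar} A. Caesar, ``Finite-width shift of the edge of chaos in deep neural networks,'' arXiv:2611.06582.
\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{hayou} S. Hayou, A. Doucet, and J. Rousseau, ``On the impact of the activation function on deep neural networks training,'' \emph{ICML}, 2019.
\bibitem{joudaki} A. Joudaki and T. Hofmann, ``Emergence of globally attracting fixed points in deep neural networks with nonlinear activations,'' arXiv:2410.20107.
\bibitem{lnr} M. Li, M. Nica, and D. Roy, ``The neural covariance SDE: Shaped infinite depth-and-width networks at initialization,'' arXiv:2206.02768.
\bibitem{vogel} Q. Vogel, ``Large deviations of Gaussian neural networks with ReLU activation,'' arXiv:2405.16958.
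\bibitem{macci} C. Macci, B. Pacchiarotti, K. Papagiannouli, G. L. Torrisi, and D. Trevisan, ``Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations,'' arXiv:2601.18276.
\bibitem{fw} M. Freidlin and A. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.
\bibitem{kifer} Y. Kifer, ``Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states,'' \emph{Israel J. Math.}, vol. 70, pp. 1--47, 1990.
\bibitem{callaway} M. Callaway, T. S. Doan, J. Lamb, and M. Rasmussen, ``The dichotomy spectrum for random dynamical systems and pitchfork bifurcations with additive noise,'' arXiv:1310.6166.
\bibitem{baxendale} P. Baxendale, ``Moment stability and large deviations for random dynamical systems on non-compact manifolds,'' arXiv:2507.16092.
\bibitem{reverdi} J. Reverdi, S. Zhang, F. Gamboa, and S. Gratton, ``Lipschitz bounds for integral kernels,'' arXiv:2604.02887.
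\end{thebibliography}

\end{document}
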